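# The Degrees of Freedom of Vector Dirty Paper with Finitely Many Generic Spins and Stretches

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transmitter may know an interfering sequence exactly without knowing the matrix that carries it to the receiver. Precoding against each of $K$ candidate matrices in turn guarantees only a $1/K$ share of the interference-free rate.

We determine the degrees of freedom of this compound vector dirty paper channel, for every $K$ and all dimensions, when the interference is Gaussian and the candidates are fixed and generic. Genericity is an explicit algebraic independence condition that holds almost everywhere. Suppose that a signal of rank $M$ and interference of dimension $M_s$ have comparable power and reach $M_r<M+M_s$ antennas. As $K$ grows, the degrees of freedom descend an explicit staircase and then remain at $MM_r/(M+M_s)$. In particular, the scalar channel keeps half a degree of freedom against any finite number of generic gains.

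## I. Introduction

Gel'fand and Pinsker [1] found the capacity of a channel whose state is known noncausally to the encoder. Costa [2] showed that additive Gaussian interference known in this way costs nothing. His dirty paper coding (DPC) is tuned to the interference as received, so it also requires knowledge of the interferer's channel.

Kao and Sabharwal [3] studied the vector channel in which this knowledge is missing: the interference passes through a matrix known only to lie in a ball. For an $M\times M$ link, with $M_s$-dimensional interference at least as strong as the signal, they bounded the degrees of freedom by

$$\mathsf{DOF}\le M-\frac{M_s}{\lceil M_s/M\rceil+1}.\tag{1}$$

Their proof uses only finitely many matrices from the ball, and no scheme accompanies it. We ask whether a law of this kind is actually attained when the uncertainty set is finite, and what its exact form is.

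Compound channels with transmitter side information were treated in general in [4], and unknown phase in [6]. Khisti, Erez, Lapidoth and Wornell [5] showed that time sharing is optimal for $K$ independent strong interferences. Rini and Shamai [7] approximated the single-antenna capacity for independent interferences, equicorrelated interferences, two scaled copies of one sequence, and many copies whose gain ratios grow with the signal-to-noise ratio (SNR). They left general covariances open. To our knowledge, these are the strongest published results for finite sets. They do not give the $\mathsf{DOF}$ even for three fixed scalar gains.

Our main result is the exact $\mathsf{DOF}$ of every generic finite set, for all dimensions and every polynomial scaling of the interference power. For large generic sets, the law is (1) with the ceiling removed. For each $K$, it is obtained by rounding a ratio of dimensions to an explicit set $\Sigma_K$. We also find that unknown spin and unknown stretch can have very different costs.

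The closest earlier phenomenon is that the $\mathsf{DOF}$ of finite-state compound broadcast channels do not collapse as states are added [8], [9]. There the interference consists of codewords designed for real interference alignment [10]. Here it is Gaussian and cannot be designed, so we align the error made in quantizing it. That error must fill the interference space while appearing low-dimensional under every candidate, much like the artificial noise of [11]. We build it from self-similar signals [12], [13] with random scale factors, a device from fractal geometry [14]. Its digit sets come from Tao's noiseless scalar construction for sum-difference exponents [15].

Section II gives the model, and Section III states and proves the main theorem. Section IV specializes it to MISO and SIMO channels. Section V compares spin with stretch, and Section VI is a summary.

## II. Problem Statement

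We work over $\mathbb F=\mathbb R$ with $\kappa=\frac12$, or over $\mathbb F=\mathbb C$ with $\kappa=1$ and circularly symmetric Gaussians. The channel is

$$y_k[t]=Hx[t]+A_ks[t]+z[t],\qquad k\in\{1,\dots,K\}.$$

The matrix $H$ is $M_r\times M_t$ of rank $M\ge1$, and each $A_k$ is $M_r\times M_s$. The input has average power at most $P$. The sequences $z$ and $s$ are independent, i.i.d. zero-mean Gaussian, with covariances $I$ and $P^\gamma Q_s$. The matrices $H$, $A_k$, $Q_s\succ0$ and the exponent $\gamma>0$ do not depend on $P$.

The encoder sees the message $W$ and all of $s^n$. The index $k$ is constant over the block and unknown to the encoder, and decoding must succeed for every $k$. Our results hold whether or not the receiver is told $k$. With $C(P)$ the capacity,

$$\mathsf{DOF}=\lim_{P\to\infty}\frac{C(P)}{\kappa\log P}.$$

We call $\{A_1,\dots,A_K\}$ **generic** if its $KM_rM_s$ entries are algebraically independent over $\mathbb Q(H)$, the field generated by the entries of $H$. This field is countable, so for every $H$ almost every choice of candidates is generic.

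For $K\ge2$, let

$$\sigma_0=0,\qquad \sigma_{j+1}=\frac1{K(1-\sigma_j)},$$

stopping if the value 1 is reached. For $K\ge4$, the sequence increases to the smaller root of $K\sigma(1-\sigma)=1$. Define the closed set

$$\Sigma_K=\{\sigma_j\}_j\cup\{1-\sigma_j\}_j\cup\{\sigma:K\sigma(1-\sigma)\ge1\}.$$

Thus $\Sigma_2=\{0,\frac12,1\}$ and $\Sigma_3=\{0,\frac13,\frac12,\frac23,1\}$, while $\Sigma_4$ begins $0,\frac14,\frac13,\frac38,\frac25,\dots$. For $\theta\in[0,1]$, we write $\lfloor\theta\rfloor_K$ and $\lceil\theta\rceil_K$ for $\theta$ rounded down and up to $\Sigma_K$. Logarithms are base 2 unless marked.

## III. Degrees of Freedom

**Theorem 1.** *Let $K\ge2$ and let $\{A_1,\dots,A_K\}$ be generic. Put*

$$\theta=\min\Big\{1,\frac{M_r}{M+M_s}\Big\},\qquad d=\min\big\{\lceil\theta\rceil_K\,M,\;M_r-\lfloor\theta\rfloor_K\,M_s\big\}.\tag{2}$$

*Then*

$$\mathsf{DOF}=\begin{cases}d,&\gamma\ge1,\\(1-\gamma)M+\gamma d,&0<\gamma<1.\end{cases}$$

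*In particular, $d=MM_r/(M+M_s)$ whenever $K\theta(1-\theta)\ge1$.*

The proof treats $(x,s)$ as one vector, of which each candidate reveals a projection. We choose coordinates in which all these projections are defined over one field, while the projection onto $s$ is transcendental over it. We then split the space into two parts, and both bounds follow from that splitting.

*Proof.* Let $H_0$ consist of $M$ independent columns of $H$. The transmitter may use only those antennas. Conversely, every $Hx$ equals $H_0x_0$ with $\|x_0\|\le c\|x\|$. Constant factors in power affect only the $O(1)$ terms below, so we assume $M_t=M$.

Put $N=M+M_s$. By genericity, $[H,A_k]$ has rank $\min\{M_r,N\}$. If $M_r\ge N$, the interference can be projected out, and an ordinary Gaussian code attains the interference-free value $M=d$. From now on, $M_r<N$.

### A. Choice of coordinates

We use the following elementary fact.

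**(F)** A rational map with coefficients in a field $\mathbb G_0\subseteq\mathbb C$ and dense image preserves algebraic independence of coordinates over $\mathbb G_0$. Indeed, its composition with a nonzero polynomial is nonzero.

Choose real matrices $T$ of size $M_s\times M$ and $U_k$ of size $M_r\times M_r$ whose entries, together with those of the $A_k$, are algebraically independent over $\mathbb Q(H)$. Set

$$v=\begin{pmatrix}x\\ s-Tx\end{pmatrix},\quad \Xi=[I,0],\quad \Pi=[T,I],\quad G_k=U_k[H+A_kT,\;A_k].$$

Then

$$x=\Xi v,\qquad s=\Pi v,\qquad Hx+A_ks=U_k^{-1}G_kv.\tag{3}$$

The map $((A_k),(U_k),T)\mapsto((G_k),T)$ has dense image. To see this, take any $T$ and any $G_k=[G_k',G_k'']$ for which $G_k'-G_k''T$ has rank $M$. Choose an invertible $U_k$ with $U_kH=G_k'-G_k''T$, and put $A_k=U_k^{-1}G_k''$.

By (F), the entries of $G_1,\dots,G_K,T$ are algebraically independent. Let $\mathbb G\subset\mathbb F$ be the field generated by the entries of the $G_k$. We obtain:

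**(T)** Any $M_s$ or fewer linearly independent vectors in $\mathbb G^N$ have images under $\Pi$ that are linearly independent over $\mathbb F$.

To prove (T), extend the vectors to an $N\times M_s$ matrix $B$ of full rank over $\mathbb G$. Then $\det([T,I]B)$ is a polynomial in $T$ over $\mathbb G$. It is not the zero polynomial, because matrices row-equivalent to some $[T,I]$ are dense. It therefore does not vanish at our $T$.

### B. Splitting the space

A *configuration of type $(N,r)$* is a $K$-tuple $G$ of complex $r\times N$ matrices, and its *ratio* is $r/N$. Two configurations are *equivalent* if they differ by invertible row operations on each matrix and one common invertible column operation. Direct sums are block diagonal.

Call $G$ *free* if it is equivalent to a configuration with algebraically independent entries over $\mathbb Q$. Call it *balanced* if

$$f(\mathcal L):=\sum_{k}\dim G_k\mathcal L-\frac{Kr}N\dim\mathcal L\ \ge\ 0\quad\text{for every subspace }\mathcal L\subseteq\mathbb C^N.$$

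The function $f$ is submodular. Its minimizers are therefore closed under sums, and there is a unique largest one.

**Lemma 2.** *Let $G$ be free of type $(N,r)$, with $0\le r\le N$ and entries in a field $\mathbb G\subseteq\mathbb C$. Then $G$ is equivalent over $\mathbb G$ to a direct sum of two balanced configurations with ratios $\lfloor r/N\rfloor_K$ and $\lceil r/N\rceil_K$. One summand may be absent.*

This lemma belongs to the theory of generic decompositions of quiver representations [16]. The two dualities below correspond to the spatial and Naimark complements of [17], and $K\Sigma_K$ is the set of scalars that are sums of $K$ orthogonal projections [18]. We include a proof of the form we need.

*Proof of Lemma 2.* Write $\theta=r/N$.

*The case $K\theta(1-\theta)\ge1$.* We show that $G$ is balanced, and may assume its entries are algebraically independent. Let $\mathcal L$ be the largest minimizer of $f$, of dimension $\ell$.

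Each permutation of the $G_k$ is induced by a field automorphism of $\mathbb C$. That automorphism preserves $f$, so it fixes $\mathcal L$. Hence $a=\dim G_k\mathcal L$ does not depend on $k$.

An echelon basis of $\mathcal L$ has at most $\ell(N-\ell)$ unspecified entries. Complete it with standard basis vectors. In this basis the first $\ell$ columns of $G_k$ have rank $a$, so $(r-a)(\ell-a)$ of its entries are rational functions of the others. The original entries have transcendence degree $KrN$, and therefore

$$K(r-a)(\ell-a)\le\ell(N-\ell).$$

If $f(\mathcal L)<0$, then $a<\theta\ell$. The left side then exceeds $K\theta(1-\theta)\ell(N-\ell)\ge\ell(N-\ell)$, a contradiction.

*Two dualities.* Annihilators below refer to the standard bilinear form.

If each $G_k$ has rank $r$, let the rows of $G_k^\perp$ be a basis of $\ker G_k$. Then $G^\perp$ has ratio $1-\theta$, and

$$\dim G_k^\perp\mathcal L^\perp-(1-\theta)\dim\mathcal L^\perp=\dim G_k\mathcal L-\theta\dim\mathcal L.$$

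So $G^\perp$ is balanced exactly when $G$ is.

Next suppose that the stacked $Kr\times N$ matrix has rank $N<Kr$, with column space $\mathcal C$. Cutting a basis matrix of $\mathcal C^\perp$ into $K$ blocks gives a configuration $G^*$ of type $(Kr-N,r)$ and ratio $\theta/(K\theta-1)$.

The configuration $G$ is balanced exactly when

$$\dim(\mathcal C\cap\mathcal Y)-\frac N{Kr}\dim\mathcal Y\le0\quad\text{for all }\mathcal Y=\mathcal Y_1\oplus\dots\oplus\mathcal Y_K,\quad \mathcal Y_k\subseteq\mathbb C^r.$$

For one direction take $\mathcal Y_k=G_k\mathcal L$. For the other take $\mathcal L=\bigcap_kG_k^{-1}\mathcal Y_k$. The left side is unchanged when $(\mathcal C,\mathcal Y,N)$ is replaced by $(\mathcal C^\perp,\mathcal Y^\perp,Kr-N)$. So $G^*$ is balanced exactly when $G$ is.

Both operations can be performed over $\mathbb G$, are involutions on equivalence classes, and commute with direct sums. Both preserve freeness by (F): the kernel of a matrix $X=X_1[I,Z]$ is spanned by the rows of $U[-Z^{\mathsf T},I]$, and the map $(X,U)\mapsto U[-Z^{\mathsf T},I]$ has dense image.

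*The remaining cases.* Using $G^\perp$, assume $\theta\le\frac12$. We show by induction on $j$ that $G$ splits with ratios $\sigma_j,\sigma_{j+1}$ when $\sigma_j<\theta\le\sigma_{j+1}$, including $\theta=0$ in the case $j=0$. If $\theta$ is an endpoint, counting dimensions shows that the other summand is absent.

- If $j=0$, then $Kr\le N$ and the stacked matrix is onto. Its kernel gives a summand of ratio 0. The rest is equivalent to the $K$ coordinate projections of $(\mathbb C^r)^K$, which are balanced of ratio $1/K$.

- If $j=1$, then $0<N':=Kr-N\le r$, so row operations reduce each $G_k^*$ to $I_{N'}$ above a zero block. The space $\mathcal C$ then consists of the $K$-tuples whose first $N'$ coordinates sum to zero. Thus $G$ is the sum of $(I_{N'},\dots,I_{N'})^*$, which is balanced of ratio $1/(K-1)=\sigma_2$, and coordinate projections of ratio $\sigma_1$.

- If $j\ge2$, then $(G^*)^\perp$ is free of ratio $g(\theta)=1-\theta/(K\theta-1)$. The function $g$ is increasing for $\theta>1/K$, and the recursion gives $g(\sigma_i)=\sigma_{i-2}$. By induction, $(G^*)^\perp$ splits with ratios $\sigma_{j-2},\sigma_{j-1}$. Undoing the two dualities gives ratios $\sigma_j,\sigma_{j+1}$. ∎

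Apply the lemma to (3), with $\alpha=\lfloor\theta\rfloor_K$ and $\beta=\lceil\theta\rceil_K$, and absorb the changes of basis into the notation. We now have

$$v=(v_\alpha,v_\beta),\qquad G_k=\operatorname{diag}(G_k^\alpha,G_k^\beta).$$

The changes were made over $\mathbb G$. Hence (3) and (T) still hold, and $\ker\Xi$ still has a basis in $\mathbb G^N$.

Let $N_\alpha$ be the length of $v_\alpha$, and define

$$\phi=\alpha M_s+(\beta-\alpha)(M_s-N_\alpha)^+.$$

Since $M_r=\alpha N_\alpha+\beta(N-N_\alpha)$, we have

$$M_r-\phi=\min\{M_r-\alpha M_s,\ \beta M\}=d.\tag{4}$$

### C. Upper bound

We use the entropy form of the Brascamp–Lieb inequality, from [19, Thm. 1.15] and [20, Thm. 2.1]. Let $\Gamma_k$ be surjective linear maps on a finite-dimensional real space. Suppose that $\dim\mathcal L\le c\sum_k\dim\Gamma_k\mathcal L$ for every subspace, with equality for the whole space. Then there is a constant $D$ such that

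$$h(\xi)\le c\sum_kh(\Gamma_k\xi)+D$$

for every $\xi$ with finite entropy and second moment.

A balanced configuration of ratio $\mu>0$ satisfies the hypothesis with $c=1/(K\mu)$. For real channels, complexify the subspace. For complex channels, the largest minimizer of $f$ among real subspaces is invariant under multiplication by $\sqrt{-1}$, so complex subspaces suffice.

Apply the inequality to each $\xi[t]$ given $\xi^{t-1}$ and side information $\Omega$, and use $h(\Gamma_k\xi[t]\mid\xi^{t-1},\Omega)\le h(\Gamma_k\xi[t]\mid\Gamma_k\xi^{t-1},\Omega)$. Summing gives

$$\frac1K\sum_kh(\Gamma_k\xi^n\mid\Omega)\ge\mu\,h(\xi^n\mid\Omega)-O(n).\tag{5}$$

This is trivial for $\mu=0$. All implied constants in this part are independent of $P$ and of the code.

First let $\gamma\le1$, and put $\Lambda=n\kappa\log P$. Let $\tilde v=v+\eta$, where $\eta$ is independent white Gaussian noise. Fix its variance so small that every $U_k^{-1}G_k\eta$ has covariance at most $I$. Then $y_k$ is a degraded version of $G_k\tilde v$, and Fano's inequality gives, for an achievable rate $R$,

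$$nR\le h(G_k\tilde v^n)-h(G_k\tilde v^n\mid W)+o(n).\tag{6}$$

The vector $U_k^{-1}G_k\tilde v$ has power $O(P)$ in the range of $H$ and power $O(P^\gamma)$ orthogonal to it. Hence

$$h(G_k\tilde v^n)\le[M+\gamma(M_r-M)]\Lambda+O(n).\tag{7}$$

Choose a matrix $F$ with $(M_s-N_\alpha)^+$ independent rows such that $F\Pi$ vanishes on the first $N_\alpha$ coordinates. Then $Fs$ is a function of $v_\beta$, and $Fs+F\Pi\eta$ is a function of $\tilde v_\beta$. Since $(s^n,\eta^n)$ is independent of $W$,

$$h(\tilde v_\beta^n\mid W)-h(\eta_\beta^n)=I(v_\beta^n;\tilde v_\beta^n\mid W)\ge I(Fs^n;Fs^n+F\Pi\eta^n).$$

Therefore $h(\tilde v_\beta^n\mid W)\ge\gamma(M_s-N_\alpha)^+\Lambda-O(n)$. The same argument for all of $\tilde v$, with $F=I$, gives $h(\tilde v^n\mid W)\ge\gamma M_s\Lambda-O(n)$.

By the chain rule and (5),

$$\begin{aligned}\frac1K\sum_kh(G_k\tilde v^n\mid W)&\ge\frac1K\sum_k\Big[h(G_k^\beta\tilde v_\beta^n\mid W)+h(G_k^\alpha\tilde v_\alpha^n\mid\tilde v_\beta^n,W)\Big]\\&\ge\alpha\,h(\tilde v^n\mid W)+(\beta-\alpha)\,h(\tilde v_\beta^n\mid W)-O(n)\\&\ge\gamma\phi\Lambda-O(n).\end{aligned}$$

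Averaging (6) over $k$ and using (7) and (4),

$$C(P)\le[(1-\gamma)M+\gamma d]\,\kappa\log P+O(1).$$

For $\gamma>1$, write $s=s_1+s_2$ with independent parts of covariances $PQ_s$ and $(P^\gamma-P)Q_s$. Give $k$ and $s_2^n$ to the receiver, which subtracts $A_ks_2^n$. The argument for $\gamma=1$ then applies with $s_1$ in place of $s$ and every entropy conditioned on $s_2^n$.

### D. Lower bound

Consider any law of $(u,x,s)$ with the given marginal of $s$, finite mutual informations and $\mathbb E\|x\|^2<P$. Random binning achieves

$$\min_kI(u;y_k)-I(u;s).\tag{8}$$

This is [5, eq. (7)], and we recall why it holds for continuous alphabets. Give each message a bin of $2^{n(I(u;s)+\delta)}$ random codewords. Select one with probability proportional to $p(s^n\mid u^n)$, and draw $x^n$ from $p(x\mid u,s)$. By soft covering [21], $(u^n,x^n,s^n)$ approaches the i.i.d. law in total variation. The rare inputs of excess power may be replaced by zero.

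The decoder accepts a codeword if, for some candidate, its information density with the output exceeds $\tau=n(\min_kI(u;y_k)-\delta)$. The selected codeword passes with high probability. A codeword from another bin is independent of the output and passes with probability at most $K2^{-\tau}$. This proves (8).

We will make $(x,s)$ equal, up to unit noise, to $u+(\Xi w,\Pi w)$, where $w$ is a discrete vector with independent digits at many scales. Fix $\epsilon>0$. Implied constants may now depend on $\epsilon$, but not on $P$.

**Digits.** Consider the chain $\{0\}\subseteq\{v_\beta=0\}\subseteq\mathbb F^N$. Under every $G_k$, its members have images of dimensions $0$, $\alpha N_\alpha$ and $M_r$. Choose consecutive distinct members $\mathcal L'\subset\mathcal L''$ with $\dim\mathcal L'\le M_s\le\dim\mathcal L''$. Linear interpolation of their image dimensions at $M_s$ gives $\phi$.

Fix basis matrices over $\mathbb G$ for $\mathcal L'$, $\mathcal L''$ and $\ker\Xi$. Let $\Theta$ consist of $0$, $1$ and the entries of $G_kB$, for all $k$ and these three matrices $B$. Following [15], define the increasing finite sets

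$$\mathcal D_0=\{0,1\},\qquad\mathcal D_{i+1}=\Big\{\sum_{l=1}^N\vartheta_le_l:\ \vartheta_l\in\Theta,\ e_l\in\mathcal D_i\Big\}\subset\mathbb G.$$

An element of $\mathcal D_i$ is a sum of at most $N^i$ products of $i$ elements of $\Theta$. Thus $\log|\mathcal D_i|\le(i+1)^{|\Theta|}\log(N^i+1)$. This growth is polynomial, so some $i$ satisfies $|\mathcal D_{i+1}|\le|\mathcal D_i|^{1+\epsilon}$. For that $i$, put

$$\mathcal D=\mathcal D_i,\qquad\mathcal D^+=\mathcal D_{i+1},\qquad q=|\mathcal D|,\qquad\rho=q^{1/(2\kappa)}.$$

**Scales.** Put $\gamma_1=\min\{\gamma,1\}$ and

$$J_1=\lfloor\gamma_1\kappa\log_qP\rfloor-c_0,\qquad J=\lfloor\gamma\kappa\log_qP\rfloor-c_0,$$

where the integer constant $c_0$ is chosen below. We assign to each scale $j$ a subspace $\mathcal L_j$, with dimension $\ell_j$ and basis matrix $B_j$.

For $j\le J_1$, take $\mathcal L_j=\mathcal L''$ if $\sum_{i<j}(\ell_i-M_s)\le0$, and $\mathcal L_j=\mathcal L'$ otherwise. For $J_1<j\le J$, take $\mathcal L_j=\ker\Xi$, which has dimension $M_s$. Then

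$$\Big|\sum_{i\le j}(\ell_i-M_s)\Big|\le N\quad\text{for all }j.\tag{9}$$

With $e_j$ independent and uniform on $\mathcal D^{\ell_j}$, and scalars $\lambda_j$ still to be chosen, define

$$w=\sum_{j=1}^J\lambda_j\rho^jB_je_j.$$

**Every $G_kw$ has small support.** The coordinates of $G_kB_je_j$ lie in $\mathcal D^+$, and some $\dim G_k\mathcal L_j$ of them determine the rest. By (9) and the choice of $\mathcal L',\mathcal L''$,

$$\sum_{j\le J_1}\dim G_k\mathcal L_j=\phi J_1+O(1).$$

Also, $G_k(\ker\Xi)$ has dimension $r_k=\operatorname{rank}A_k$. For every choice of the $\lambda_j$, it follows that

$$\log|\operatorname{supp}G_kw|\le(1+\epsilon)\big[\gamma_1\phi+(\gamma-\gamma_1)r_k\big]\kappa\log P+O(1).\tag{10}$$

**The vector $\Pi w$ fills the interference space.** Write $m=M_s$. Let $\zeta$ be an independent standard Gaussian vector in $\mathbb F^m$, and let $p_\lambda$ be the density of $\Pi w+\zeta$. We claim that, for independent standard Gaussian $\lambda_j\in\mathbb F$,

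$$\mathbb E_\lambda\int p_\lambda^2=O\big((J+1)^mq^{-mJ}\big).\tag{11}$$

Let $e_j'$ be independent copies of the digits, and put $\Delta_j=\Pi B_j(e_j-e_j')$. The integral $\int p_\lambda^2$ is the density at zero of the difference of two independent samples from $p_\lambda$. Given the digits, and averaged over $\lambda$, this difference is Gaussian. Hence

$$\mathbb E_\lambda\int p_\lambda^2\le\mathbb E\,\det\Big(I+\sum_j\rho^{2j}\Delta_j\Delta_j^\dagger\Big)^{-\kappa}.\tag{12}$$

Let $\mathcal T\subset\mathbb F^m$ be any subspace of dimension $i<m$. By (T), the set $\{e\in\mathbb G^{\ell_j}:\Pi B_je\in\mathcal T\}$ is a $\mathbb G$-subspace of dimension at most $i$. Each translate of it projects injectively onto at most $i$ coordinates, and so contains at most $q^i$ points of $\mathcal D^{\ell_j}$. Therefore

$$\Pr(\Delta_j\in\mathcal T)\le q^{\,i-\ell_j}.\tag{13}$$

Reveal $\Delta_J,\Delta_{J-1},\dots,\Delta_1$ in that order. Let $j_1>\dots>j_b$, with $b\le m$, be the indices at which their span grows. Put $j_0=J+1$, and $j_i=0$ for $b<i\le m$.

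For $i<m$ and $j_{i+1}<j<j_i$, the vector $\Delta_j$ must lie in an $i$-dimensional subspace that has already been revealed. By (13) and (9), a given pattern of indices has probability at most

$$\prod_{i=0}^{m-1}\ \prod_{j_{i+1}<j<j_i}q^{\,i-\ell_j}=O\Big(q^{-\sum_{i=0}^{m-1}(m-i)(j_i-j_{i+1})}\Big)=O\big(q^{-mJ+j_1+\dots+j_b}\big).$$

On this event, let $X$ be the matrix with columns $\rho^{j_i}\Delta_{j_i}$, $1\le i\le b$. The determinant in (12) is at least

$$\det(I+XX^\dagger)\ge\det(X^\dagger X)\ge c_1\rho^{2(j_1+\dots+j_b)}.$$

Here $c_1>0$ does not depend on $P$, because the $\Delta_{j_i}$ are linearly independent and come from one fixed finite set. Since $\rho^{2\kappa}=q$, each pattern contributes $O(q^{-mJ})$ to (12). There are at most $(J+1)^m$ patterns, which proves (11).

Averaged over $\lambda$ and the digits, $\|\Xi w\|^2$ is $O(\rho^{2J_1})$ and $\|\Pi w\|^2$ is $O(\rho^{2J})$. By Markov's inequality, we can fix $\lambda$ so that these two powers and $\int p_\lambda^2$ are each at most four times their averages. For a sufficiently large constant $c_0$,

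$$\mathbb E\|\Xi w\|^2\le P/3,\qquad\mathbb E\|\Pi w\|^2=O(P^\gamma).$$

Jensen's inequality and (11) then give

$$h(\Pi w+\zeta)\ge-\log\int p_\lambda^2\ge\gamma M_s\kappa\log P-O(\log\log P).\tag{14}$$

**The rate.** Let $u_x$ be zero-mean Gaussian with covariance $\frac P{3M}I$, and take $u_x,w,\zeta,s$ independent. Set

$$x=u_x+\Xi w,\qquad u_s=s-\Pi w-\zeta,\qquad u=(u_x,u_s).$$

The input power is at most $2P/3$. Since $u_s$ has power $O(P^\gamma)$, (14) gives

$$I(u;s)=h(u_s)-h(\Pi w+\zeta)=O(\log\log P).$$

By (3),

$$y_k=Hu_x+A_ku_s+U_k^{-1}G_kw+A_k\zeta+z,$$

so $h(y_k\mid u)\le\log|\operatorname{supp}G_kw|+O(1)$. On the other hand,

$$\begin{aligned}h(y_k)\ge h(y_k\mid w)&=h(Hu_x+A_ks+z)\\&\ge\big[M+\gamma_1(M_r-M)+(\gamma-\gamma_1)r_k\big]\kappa\log P-O(1).\end{aligned}$$

For the last step, $[H,A_k]$ is onto, so every eigenvalue of the covariance is at least of order $P^{\gamma_1}$. If $\gamma\le1$, then $M$ of them are at least of order $P$. If $\gamma\ge1$, then $r_k$ of them are at least of order $P^\gamma$.

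Insert these estimates and (10) into (8), and let $P\to\infty$ and then $\epsilon\to0$. By (4), the resulting prelog is

$$M+\gamma_1(M_r-M-\phi)=(1-\gamma_1)M+\gamma_1d.$$

This matches the upper bound. ∎

**Remark 1:** When $M_r=M$, the right side of (1) is the second term of $d$ in (2), with $\theta$ rounded down to a unit fraction instead of to $\Sigma_K$. If $M$ divides $M_s$ and $\gamma\ge1$, every sufficiently large generic set attains (1). Otherwise the true value $M^2/(M+M_s)$ is strictly smaller. A ball of positive radius contains generic sets of every size, so this value also sharpens (1) for the channel of [3].

**Remark 2:** For $M=M_r=4$, $M_s=7$ and $\gamma\ge1$, the bound (1) equals $5/3$. Generic sets have the following values, where $K=1$ is ordinary DPC.

| $K$ | 1 | 2 | 3 | 4 | $\ge5$ |
|---|---|---|---|---|---|
| $\mathsf{DOF}$ | $4$ | $2$ | $5/3$ | $3/2$ | $16/11$ |

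For each $K\ge4$, formula (2) has infinitely many breakpoints as a function of the dimension ratios. Similar behavior is known for the three-user MIMO interference channel [22].

**Remark 3:** The constants in the lower bound depend on the candidate set, and convergence in $P$ may be very slow. The theorem gives no lower bound for a continuum of candidates. It also does not cover rational gains, where the sum-difference inequalities of Katz and Tao [23] can obstruct a noiseless version of our construction.

## IV. MISO & SIMO Channels

When the received signal has rank one, a single rounding suffices.

**Corollary 3.** *Let $M=1$, $\gamma\ge1$ and $K\ge2$, and let the candidates be generic. Then*

$$\mathsf{DOF}=\Big\lceil\min\Big\{1,\frac{M_r}{M_s+1}\Big\}\Big\rceil_K.$$

*With one receive antenna, $\mathsf{DOF}=1/\min\{K,M_s+1\}$.*

*Proof.* If $\theta\in\Sigma_K$, then (2) gives $d=\theta$. Otherwise both summands of Lemma 2 are present. Then $N_\alpha\le N-1=M_s$, so $d=M_r-\phi=\beta$.

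Now let $M_r=1$ and $j=M_s+1$. If $j\ge K$, then $1/j$ rounds up to $\sigma_1=1/K$. If $j=K-1$, then $1/j=\sigma_2$. If $2\le j\le K-2$, then $K(j-1)\ge(j+2)(j-1)\ge j^2$, so again $1/j\in\Sigma_K$. ∎

**Remark 4:** With one receive antenna, this is the carbon copying channel of [5], [7], with a generic interference covariance of rank $\min\{K,M_s\}$. Time sharing is $\mathsf{DOF}$-optimal exactly when $K\le M_s+1$, and further candidates cost no degrees of freedom.

**Remark 5:** For an explicit example, take $y_k=x+a_ks+z$ with $a_k=e^{\sqrt{p_k}}$, where $p_k$ is the $k$th prime. These gains are generic by the Lindemann–Weierstrass theorem. Hence $\mathsf{DOF}=\frac12$ for all $K\ge2$ and $\gamma\ge1$.

## V. Spin versus Stretch

Because genericity is an algebraic condition, Theorem 1 also applies to some families of measure zero. This lets us separate uncertainty about singular vectors (spin) from uncertainty about singular values (stretch).

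**Corollary 4.** *Let the channel be complex, with $H$ an invertible $M\times M$ matrix, $\gamma\ge1$ and $K\ge2$. Put $m_0=\min\{M,M_s\}$.*

1. *(Spin only.) Let $A_k=V_kA_0V_k'$, where $A_0$ is fixed of rank $m_0$ and the $V_k,V_k'$ are independent Haar unitary matrices. Almost surely $\mathsf{DOF}=d$. This equals $M^2/(M+M_s)$ once $K\ge(M+M_s)^2/(MM_s)$.*

2. *(Stretch only.) Let $A_k=V\operatorname{diag}(a_{k1},\dots,a_{km_0})V'^\dagger$, where $V,V'$ are fixed with $m_0$ orthonormal columns. For almost all positive $a_{ki}$, $\mathsf{DOF}=M-m_0/2$.*

*Proof.* For the first part, take a nonzero polynomial over $\mathbb Q(H)$ in the entries of the $A_k$. Substituting $A_k=V_kA_0V_k'$ gives a nonzero polynomial in the $V_k,V_k'$, because invertible factors produce every matrix of rank $m_0$. A product of unitary groups is a connected real-analytic manifold and is Zariski dense in the corresponding complex matrix space. The polynomial therefore vanishes only on a Haar-null set. There are countably many such polynomials, so the candidates are almost surely generic.

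For the second part, invert $H$ at the transmitter and change the receiver's basis unitarily. This gives $M-m_0$ clean scalar channels and $m_0$ scalar channels whose gains are generic for almost all $a_{ki}$. Coding separately with Corollary 3 achieves $M-m_0/2$.

For the converse, reduce to $\gamma=1$ as in Section III-C and use the two-candidate argument of [5]. Give $y_1,y_2$ independent noises. Since $A_1-A_2$ has rank $m_0$,

$$h(y_1^n,y_2^n\mid W)\ge h(y_1^n-y_2^n)-O(n)\ge m_0\Lambda-O(n).$$

Each $h(y_k^n)$ is at most $M\Lambda+O(n)$. Adding the two Fano inequalities gives $2nR\le(2M-m_0)\Lambda+O(n)$. ∎

**Remark 6:** In this setting, unknown stretch never costs more than half of the degrees of freedom. With enough candidates, unknown spin costs the same when $M_s=M$ and strictly more otherwise. It costs nearly all of them when $M_s\gg M$.

## VI. Summary

We determined the degrees of freedom of vector dirty paper with Gaussian interference and a fixed, finite, generic set of interference matrices. When $M_r<M+M_s$, the interference is at least as strong as the signal, and there are enough candidates, the message receives the fraction $M/(M+M_s)$ of the receiver's dimensions. This value does not change as further generic candidates are added. For fewer candidates, the answer is given by rounding to $\Sigma_K$.
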